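# Good Query Bases Are Not Enough: Compatible Reward Identification from Feasible Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Compatible reward identification asks for a reward function that explains a human's preferences between all pairs of trajectories. Under the Bradley-Terry model, Drago et al. (2026) bound its query complexity through the *index* of the best query basis, assuming that any sequence of state-action pairs can be shown to the labeler. We determine what remains of this guarantee when only trajectories that the environment can produce may be shown. With known dynamics, $S$ states, horizon $H$, and rewards in $[0,1]$, the worst-case query complexity over instances of index at least $V$ is

$$\exp\Big((1+o(1))\sqrt{\ln^2(1/V)+4H\ln m}\Big),$$

where $m=2$ for deterministic transitions and $m=S$ for general ones. The formula holds as $S,H\to\infty$ with $S$ polynomially bounded in $H$, for two actions, accuracy $1/H$, constant confidence, and $V$ ranging from $e^{-H}$ to any constant below $1/4$. In particular, a basis of nearly tied comparisons does not make the problem polynomial. With a large constant number of states and a small constant accuracy, the complexity is $\exp(\Theta(\sqrt H))$. The preference probabilities themselves can always be learned with polynomially many queries.

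## 1. Introduction

Preference-based reinforcement learning replaces a hand-designed reward with comparisons made by a human (Christiano et al., 2017). In the *Bradley-Terry* model (BT, Bradley & Terry, 1952), trajectory $\tau$ is preferred to $\tau'$ with probability

$$\mathbb P(\tau\succ\tau')=\sigma\big(u_r(\tau)-u_r(\tau')\big),\qquad \sigma(x)=1/(1+e^{-x}),\tag{1}$$

where $u_r$ is the return under an unknown reward $r$.

Drago et al. (2026) study how many comparisons are needed to recover the set of rewards *compatible* with these preferences. They introduce *query bases*, the smallest sets of comparisons that determine this set. The *index* of a basis is the least variance of the answer to one of its queries. For rewards in $[0,R_{\max}]$ with $R_{\max}=O(SA)$, they give a bound of $\widetilde O(S^4A^4H\ln(1/\delta)/(\varepsilon^2V_*^2))$ queries, where $V_*$ is the best index. Their queries compare sequences that differ in a single state-action pair. An environment may be unable to produce such sequences, and they leave the use of trajectories generated by interaction as future work.

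Restricting to feasible trajectories creates one obvious difficulty. If the environment consists of two long corridors with very different returns, the only useful comparison is almost deterministic, and exponentially many repetitions are needed. The index detects this, since $V_*$ is then exponentially small. One may therefore hope that the complexity remains polynomial in $1/V_*$ and the size of the problem. We show that it does not, and we find the sharp exponent that replaces this guess.

**Original Contributions.** Let $B=HR_{\max}$, and let $\ell$ be the return gap at which an answer has variance $V_*$, so that $\ell=\ln(1/V_*)+O(1)$. Let $m=2$ for deterministic transitions and $m=S$ in general. The governing quantity is

$$\Psi(\ell):=\sqrt{\ell^2+4B\ln m}.\tag{2}$$

- We prove a *lower bound* of order $e^{(1-\eta)\Psi(\ell)}/\varepsilon^2$ for every $\eta>0$ (Theorem 4.1). It requires $S$ and $B/\ln m$ to be large, $\varepsilon/R_{\max}$ to be small, and $\ell$ and $1/R_{\max}$ to be bounded below, all by constants depending on $\eta$. It applies even to a learner that knows the dynamics and an optimal basis.
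- We prove an *upper bound* of $e^{\Psi(\ell)}/\varepsilon^2$, up to polynomial and logarithmic factors, for every environment whose feasible trajectories are known (Theorem 5.4). The algorithm is not given $V_*$. We bound its queries, but not its running time or the episodes needed to generate the trajectories.

For constant index, $R_{\max}=1$, and deterministic transitions, the exponent is $2\sqrt{H\ln2}$. The lower bound rules out any extension of the polynomial guarantee of Drago et al. (2026) to feasible queries. The upper bound shows that the factor $e^{B}$, common in analyses of trajectory preferences, is not needed when the index is constant.

Proofs are in Appendix A. Appendix B discusses earlier work and the origin of the tools we use.

## 2. Setting

**Notation.** We write $[\![n]\!]=\{1,\dots,n\}$. The variance of an answer with return difference $x$ is $\sigma'(x)=\sigma(x)(1-\sigma(x))$. It decreases in $|x|$ and lies between $e^{-|x|}/4$ and $e^{-|x|}$.

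**Environments.** An environment has $S\ge2$ states, $A$ actions, horizon $H$, initial distribution $\mu$, and stage-dependent transitions $p_h$. A trajectory $\tau=(s_h,a_h)_{h\in[\![H]\!]}$ is *feasible* if $\mu(s_1)>0$ and $p_h(s_{h+1}\mid s_h,a_h)>0$ for all $h<H$. We denote the set of feasible trajectories by $\mathcal T$. When $\mu$ and all transitions have full support, we recover the setting of Drago et al. (2026).

We treat two classes together. In the *deterministic class*, every transition is a point mass and $m:=2$. In the *general class*, transitions are arbitrary and $m:=S$.

**Preference Generation.** Let $d=SAH$, and let $\mathbf b(\tau)\in\{0,1\}^d$ indicate the state-action-stage triples of $\tau$. A reward is a vector $r\in\mathbb R^d$, with return $u_r(\tau)=\mathbf b(\tau)^\top r$. The true reward lies in $[0,R_{\max}]^d$, so its returns lie in $[0,B]$. The labeler answers independently according to Equation (1).

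**Definition 2.1** (Compatible Reward Set). *Let $\mathcal N$ be the space of rewards whose return is constant on $\mathcal T$. The compatible set of $r$ is $r+\mathcal N$. The $\ell_\infty$ Hausdorff distance between two compatible sets is*

$$\mathcal H(r,r')=\min_{v_0\in\mathcal N}\|r-r'-v_0\|_\infty .$$

Two rewards have the same compatible set exactly when they induce the same preferences on $\mathcal T$. Thus the learner is never asked to resolve potential shaping or the rewards of unreachable states.

## 3. Queries and Learning Problem

**Queries.** A *query* is a pair $(\tau,\tau')\in\mathcal T\times\mathcal T$, with vector $\mathbf q=\mathbf b(\tau)-\mathbf b(\tau')$. Its *gap* under $r$ is $|\mathbf q^\top r|$. The next definition restricts the notions of Drago et al. (2026) to feasible queries.

**Definition 3.1** (Sufficient Sets, Bases, and Index). *A query set $\mathcal Q$ is* sufficient *if every reward $v$ with $\mathbf q^\top v=0$ for all queries in $\mathcal Q$ belongs to $\mathcal N$. A* basis *is a sufficient set of minimum size. Its* index *is the minimum of $\sigma'(\mathbf q^\top r)$ over its queries, and $V_*(r)$ is the largest index of a basis.*

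Every sufficient set contains a basis, by linear algebra. Hence $V_*(r)\ge\sigma'(\ell)$ if and only if the queries of gap at most $\ell$ are sufficient. We write $\ell_*(r)\in[0,B]$ for the least such $\ell$.

**Learning Problem.** The learner knows $\mathcal T$ and $R_{\max}$. It chooses queries adaptively, possibly at random and with repetitions, and stops with an estimate $\widehat r$. Its *query complexity* is the number $N$ of answers it receives.

**Definition 3.2** (PAC Algorithm). *An algorithm is $(\varepsilon,\delta)$-PAC for $r$ if, when the true reward is $r$, it stops with $\mathcal H(r,\widehat r)\le\varepsilon$ with probability at least $1-\delta$.*

A learner that must generate its trajectories by interaction can only present feasible ones. Our lower bound therefore applies to it as well.

## 4. Lower Bound

In this section, we show that a good basis can coexist with a direction in reward space that no query detects well.

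**Theorem 4.1** (Query Complexity LB). *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds in both classes. Suppose that*

$$S\ge C,\quad A\ge2,\quad R_{\max}\le1/\eta,\quad B\ge C\ln m,\quad \eta\le\ell\le B,\quad 0<\varepsilon\le R_{\max}/C,\quad 0<\delta\le1/3 .$$

*Then there are an environment in the class and rewards $r,r'\in[0,R_{\max}]^d$, both with $V_*\ge\sigma'(\ell)$, such that every algorithm that is $(\varepsilon,\delta)$-PAC for both satisfies*

$$\mathbb E_r[N]\ \ge\ \frac{R_{\max}^2}{\varepsilon^2}\;e^{(1-\eta)\Psi(\ell)}\,\ln\frac1{2.4\,\delta}.$$

Since $\ell$ can be any positive constant, the index can be arbitrarily close to its maximum $1/4$.

The construction uses the fact that trajectories which share pieces have linearly related returns. If two trajectories meet at a state and exchange their remainders, the sum of their returns does not change, whatever the reward.

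**Definition 4.1** (Identity). *An* identity *of order $k$ is a list of reals $e=(x_1,\dots,x_k;\,y_1,\dots,y_k)$ with $\sum_ix_i=\sum_iy_i$. Let $\beta_e$ be its smallest entry, and $w_e$ the difference between its largest and smallest entries. Its* window *is the closed interval with center $\beta_e$ and radius $6(w_e+R_{\max})$. A function $f$* respects *$e$ if $\sum_if(x_i)=\sum_if(y_i)$.*

**Example 1** (Doubling an Error). *Consider the identities*

$$1+1=2+0,\quad 2+2=5+(-1),\quad 5+5=3+7,\quad 3+3=6+0,\quad 6+6=4+8 .$$

*Suppose that $f$ respects them and vanishes at $-1,0,7,8$. Then its values at $1,2,5,3,6,4$ are $1,2,4,8,16,32$ times $f(1)$.*

We think of $f(x)$ as the error in the return of the trajectories whose true return is $x$. The next lemma turns identities into an environment. The number of states depends on how much the windows overlap, and not on how many identities there are.

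**Lemma 4.2** (Realization). *Let $\mathcal E$ be a finite nonempty family of identities of order at most $M$, and let $X$ be the set of their entries. Let $P$ be an integer such that all windows lie in $[PR_{\max},B]$ and no point lies in more than $P$ of them. Then there are an environment with two actions and at most $P(M+1)+1$ states, deterministic if $M\le2$, and a reward $r\in[0,R_{\max}]^d$ such that:*

*(a) $u_r(\mathcal T)=X$.*

*(b) If $f\circ u_r$ is the return of some reward, then $f$ respects every identity in $\mathcal E$.*

*(c) If $f\ge0$ respects every $e\in\mathcal E$ and satisfies $\sum_if(x_i)\le w_e$ for each of them, then $f\circ u_r=u_v$ for some $v$ with $r+v\in[0,R_{\max}]^d$.*

*(d) Any two entries of an identity $e$ are the returns of two trajectories that differ in at most $10(w_e+R_{\max})/R_{\max}$ stages.*

The intuition for Theorem 4.1 is as follows. We chain blocks like Example 1, so that almost every new return value multiplies the error by about $m$. The chain ties all returns to one comparison of gap $\ell$, which keeps the index large. After $K$ multiplications the squared error has grown by $m^{2K}$, and a gap of $\ell+2K\ln m$ hides it from the labeler. These gaps must fit in $[0,B]$, and the last one that fits is about $\Psi(\ell)$.

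## 5. Upper Bound

In this section, we show that no environment is substantially harder than those of Section 4. Section 5.1 learns the preferences, and Section 5.2 converts them into a reward. Let

$$\phi(x)=2\arcsin\sqrt{\sigma(x)},\qquad D(r,r')=\max_{\mathbf q}\big|\phi(\mathbf q^\top r)-\phi(\mathbf q^\top r')\big|,$$

where the maximum is over all queries. The preference probabilities of $r$ and $r'$ differ by at most $D(r,r')/2$.

### 5.1. Learning the Preferences

For a candidate $c\in[0,R_{\max}]^d$, we sort the feasible trajectories into *bins* according to $\lfloor u_c(\tau)\rfloor$ and fix one representative of each nonempty bin. The *test set* $\mathcal Q(c)$ consists of:

- all pairs of representatives;
- same-bin queries whose vectors form a maximum-volume basis of the span of all same-bin query vectors.

It has at most $Q:=d+(B+1)^2$ elements.

**Algorithm 1:** `Fit`$(\zeta,\delta)$.

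1. Set $\gamma=\zeta/(36d)$, $I=1+\lfloor3d\ln(1+B/\gamma)\rfloor$, and $\mathcal P=[0,R_{\max}]^d$.
2. Let $c$ be the centroid of $\mathcal P$. Ask each query of $\mathcal Q(c)$ exactly $\lceil4\gamma^{-2}\ln(2IQ/\delta)\rceil$ times. Let $\widehat p_{\mathbf q}$ be the observed frequency and $\widehat\phi_{\mathbf q}=2\arcsin\sqrt{\widehat p_{\mathbf q}}$.
3. If $|\widehat\phi_{\mathbf q}-\phi(\mathbf q^\top c)|\le3\gamma$ on all of $\mathcal Q(c)$, or if this is round $I$, return $c$.
4. Otherwise, take a query that fails the test. Keep the points $w\in\mathcal P$ for which $\mathbf q^\top(w-c)$ is zero or has the sign of $\widehat\phi_{\mathbf q}-\phi(\mathbf q^\top c)$. Go to Step 2.

**Lemma 5.1** (Preferences Are Easy). *Let $\zeta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, `Fit` returns $c$ with $D(c,r)\le\zeta$. It uses $\widetilde O(d^3Q\,\zeta^{-2}\ln(2/\delta))$ queries, where $\widetilde O$ hides logarithms of $d$, $Q$, and $1/\zeta$.*

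This bound does not involve the index. All exponential costs come from the conversion to rewards.

### 5.2. From Preferences to Rewards

An *exchange of order $k$* is a pair of lists $(\tau_i)_{i\le k}$ and $(\tau_i')_{i\le k}$ of feasible trajectories with $\sum_i\mathbf b(\tau_i)=\sum_i\mathbf b(\tau'_i)$. We write $\operatorname{sp}(v)=\max_{\mathcal T}u_v-\min_{\mathcal T}u_v$.

**Lemma 5.2** (Structure of Returns).

*(i) If $F:\mathcal T\to\mathbb R$ satisfies $\sum_iF(\tau_i)=\sum_iF(\tau_i')$ for every exchange of order at most $m$, then $F$ is the return of a reward.*

*(ii) For all rewards $r,r'$, we have $\mathcal H(r,r')\le2S\operatorname{sp}(r-r')$.*

Part (i) is where the two classes differ, and it explains the role of $m$ in Equation (2).

**Lemma 5.3** (Stability). *Let $r\in[0,R_{\max}]^d$, $\Psi=\Psi(\ell_*(r))$, and $\Gamma=6(2\Psi+1)(2B+1)e^{\Psi/2}$. If a reward $r'$ satisfies $D(r,r')\le\zeta\le1/\Gamma$, then $\operatorname{sp}(r'-r)\le\Gamma\zeta$.*

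The proof cuts the set of returns at its $K$ largest gaps. Within each resulting cluster, errors are controlled by direct comparisons. Between clusters, they are controlled by exchanges, at a cost of about $m^K$. The gaps sum to at most $B$, so some $K$ makes the total cost small.

**Algorithm 2:** `FitAndCertify`$(\varepsilon,\delta)$. For $k=1,2,\dots$:

1. Compute $c_k=$ `Fit`$(2^{-k},\delta/(2k^2))$.
2. If every $w\in[0,R_{\max}]^d$ with $D(w,c_k)\le2^{-k}$ satisfies $\mathcal H(w,c_k)\le\varepsilon$, return $c_k$.

**Theorem 5.4** (Query Complexity UB). *Let $\varepsilon,\delta\in(0,1)$. For every environment in either class and every $r\in[0,R_{\max}]^d$, with probability at least $1-\delta$, Algorithm 2 returns $\widehat r$ with $\mathcal H(r,\widehat r)\le\varepsilon$ after at most*

$$\operatorname{poly}\big(S,A,H,R_{\max},\ln(1/\varepsilon)\big)\cdot\frac{e^{\Psi(\ell_*(r))}\,\ln(2/\delta)}{\varepsilon^2}$$

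*queries.*

We can now combine the two bounds. Let $N^*(V)$ be the least budget such that every environment in the class admits an algorithm that respects the budget and is $(\varepsilon,\delta)$-PAC for all $r\in[0,R_{\max}]^d$ with $V_*(r)\ge V$.

**Corollary 5.5** (Sharp Exponent). *Let $R_{\max}=1$, $A=2$, and $\delta=0.1$, and fix $V_0\in(0,1/4)$. In both classes:*

*(i) If $\varepsilon=1/H$ and $S,H\to\infty$ with $S\le H^{O(1)}$, then, uniformly over $V\in[e^{-H},V_0]$,*

$$\ln N^*(V)=(1+o(1))\sqrt{\ln^2(1/V)+4H\ln m}.$$

*(ii) For every sufficiently large fixed $S$ and sufficiently small fixed $\varepsilon$, depending on $V_0$, we have $\ln N^*(V_0)=\Theta(\sqrt H)$.*

*Proof.* Write $V=\sigma'(\ell)$. Then $0\le\ln(1/V)-\ell\le\ln4$, and $\ell$ lies between a positive constant and $H$. For the upper bounds, stop Algorithm 2 at the budget that Theorem 5.4 gives for $\Psi(\ell)$. The other factors contribute $O(\ln H)$ to the logarithm. For the lower bounds, apply Theorem 4.1, with $\eta$ arbitrarily small in (i) and fixed in (ii). $\square$

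## 6. Conclusions

When queries must be feasible, the index is one of two contributions to the complexity of reward identification. The other is the amplification of errors through trajectories that share pieces. In the regime of Corollary 5.5, the two combine in the exponent as $\sqrt{\ln^2(1/V_*)+4H\ln m}$. Under deterministic transitions, no worst-case bound in terms of the index and the size of the problem can improve the constant $4\ln2$. Under general transitions, the same holds for $4\ln S$.

**Future Work.** Our upper bound presents feasible trajectories even when they are very unlikely, so the number of episodes needed under stochastic dynamics remains open. We have not optimized the polynomial factors or the number of states in the lower bound. We also do not know the exact constant in the exponent for a fixed small $S$.

## A. Omitted Proofs

Throughout this appendix, $R:=R_{\max}$.

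### A.1. Proof of Lemma 4.2

**One gadget per identity.** Fix an identity $e$ of order $k$, and write $\beta=\beta_e$ and $w=w_e$. The numbers $y_i-x_i$ lie in $[-w,w]$ and sum to zero. Reorder the pairs $(x_i,y_i)$ so that all partial sums

$$s_i=\sum_{j<i}(y_j-x_j)$$

lie in $[-w,w]$. To do so, take next a nonpositive term when the current sum is nonnegative, and a positive term otherwise. Set

$$h=\Big\lfloor\frac{\beta-4w}R\Big\rfloor,\qquad H_e=\Big\lceil\frac{5w}R\Big\rceil+1,\qquad U_i'=2w+s_i,\qquad U_i=x_i-U_i'-hR .$$

We have $U_i'\in[w,3w]$ and $U_i\in[w,4w+R]$. Hence both lie in $[w,H_eR-w]$.

The gadget has an *entry state* at stage $h$, which pays $R$. It is followed by $k$ parallel *first lanes* of $H_e$ stages, one *junction* stage that pays $0$, and $k$ parallel *second lanes* of $H_e$ stages. First lane $i$ pays $U_i$ in total and second lane $i$ pays $U_i'$, spread evenly over their stages. Rewards do not depend on actions.

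The possible routes are $(i,i)$ and $(i,i+1)$, where the two entries are the lanes used and indices are taken modulo $k$.

- If $M>2$, the entry state moves to a uniformly random first lane. Lane $i$ leads to its own junction state, which moves to second lane $i$ or $i+1$ with equal probability.
- If $M\le2$, the action at the entry state selects the first lane. All first lanes lead to a single junction state, where the action selects the second lane.

Suppose that each of the stages $1,\dots,h$ pays $R$ and that nothing is paid after the gadget. Then route $(i,i)$ has return $x_i$, and route $(i,i+1)$ has return $x_i+s_{i+1}-s_i=y_i$.

**Assembling the gadgets.** Counting the stage before the entry, the gadget uses stages $h-1,\dots,h+2H_e+1$. Multiplied by $R$, these stages lie in $[\beta-4w-2R,\ \beta+6w+5R]$, which is contained in the window of $e$. In particular, they lie between $P$ and $H$.

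The windows are intervals with overlap at most $P$. We can therefore divide the identities among at most $P$ nonempty *tracks*, so that windows on the same track are disjoint. Each track has one *high state*, which pays $R$, and $M$ working states that its gadgets reuse. There is also one absorbing *low state*, which pays $0$.

An episode starts in the high state of the first track. During stages $1,\dots,P-1$, action 2 moves to the high state of the next track, if there is one. At stage $h-1$ of a gadget, action 2 moves from the high state of its track to its entry state. At the last gadget of a track, both actions do so. In all other cases, a high state leads to itself. Second lanes lead to the low state.

**The four properties.** Every feasible trajectory crosses exactly one gadget, and every route of every gadget is feasible. This proves (a).

For a given gadget, choose trajectories $\tau_{i,j}$ along its routes that coincide outside the gadget and use action 1 inside it wherever the action does not select a lane. Then

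$$\sum_i\mathbf b(\tau_{i,i})=\sum_i\mathbf b(\tau_{i,i+1}),$$

which proves (b). These trajectories differ in at most $2H_e+2\le10(w+R)/R$ stages, which proves (d).

For (c), let $s_i^f=\sum_{j<i}(f(y_j)-f(x_j))$. Let $v$ pay $f(x_i)-s_i^f$ along first lane $i$ and $s_i^f$ along second lane $i$, spread evenly, and $0$ outside the lanes. Since $f$ respects $e$, route $(i,i)$ has $v$-return $f(x_i)$ and route $(i,i+1)$ has $v$-return $f(y_i)$.

Each of these lane totals is a difference of two numbers in $[0,\sum_jf(x_j)]\subseteq[0,w]$. The lane totals of $r+v$ therefore lie in $[0,H_eR]$, as required. $\square$

### A.2. Proof of Theorem 4.1

We assume $\eta<1/6$ and prove the bound with $1-6\eta$ in place of $1-\eta$. Rescaling $\eta$ then gives the theorem. Surplus states are made unreachable, and surplus actions copy action 1. The phrase "for large $C$" refers to a threshold that depends only on $\eta$.

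Write $\Psi=\Psi(\ell)$. Since $B\ge C\ln m$,

$$\Psi\ge2\sqrt C\,\ln m.\tag{3}$$

Fix a power of two $n\ge1/\eta$ such that

$$(1-\eta)(n+1)^2\le(1-\eta/2)\,n(n-3),\tag{4}$$

and let $c_0=\eta/(40(n+1))$.

**Step 1: Reduction to a hidden direction.** It suffices to construct an environment and rewards $r,v$ such that, for every $t\in[0,1]$:

- **(P1)** $r+tv\in[0,R]^d$ and $V_*(r+tv)\ge\sigma'(\ell)$.
- **(P2)** $\mathcal H(r,r+v)\ge c_0R$.
- **(P3)** For every query, the KL divergence from its answer under $r$ to its answer under $r+tv$ is at most $t^2e^{-(1-5\eta)\Psi}$.

Indeed, let $t=3\varepsilon/(c_0R)$, which is at most $1$ for large $C$, and let $r'=r+tv$. Then $\mathcal H(r,r')\ge3\varepsilon$. The event that the algorithm stops with $\mathcal H(r,\widehat r)\le\varepsilon$ has probability at least $1-\delta$ under $r$ and at most $\delta$ under $r'$.

For such an event, the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives

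$$\sum_{\mathbf q}\mathbb E_r[N_{\mathbf q}]\,\mathrm{KL}_{\mathbf q}\ge\ln\frac1{2.4\delta},$$

where $N_{\mathbf q}$ counts the uses of query $\mathbf q$ and $\mathrm{KL}_{\mathbf q}$ is the divergence in (P3). Hence

$$\mathbb E_r[N]\ge\frac{c_0^2R^2}{9\varepsilon^2}\,e^{(1-5\eta)\Psi}\ln\frac1{2.4\delta}.$$

By Equation (3), $e^{\eta\Psi}\ge9/c_0^2$ for large $C$, which gives the claim.

We will use two elementary bounds. First, the divergence from $\operatorname{Ber}(\sigma(x))$ to $\operatorname{Ber}(\sigma(x+\xi))$ is the remainder in the first-order Taylor expansion of $\ln(1+e^x)$, whose second derivative is $\sigma'$. Thus

$$\mathrm{KL}\le\tfrac12\xi^2e^{|\xi|-|x|}.\tag{5}$$

Second, if $\tau$ and $\tau'$ differ in at most $k$ stages, their query vector has $\ell_1$ norm at most $2k$ and is orthogonal to $\mathcal N$. Thus

$$\mathcal H(r,r+v)\ge|u_v(\tau)-u_v(\tau')|/(2k).\tag{6}$$

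**Step 2: The case $\ell\ge(1-3\eta)\Psi$.** Here $\ell\ge R$ for large $C$. Let $k=\lceil\ell/R\rceil$, so that $k\le H$ and $k\le2\ell/R$. The first action selects one of two corridors, which occupy stages $1,\dots,k$ and then merge. One corridor pays $\ell/k$ per stage, and all other rewards are $0$. Let $v=-\eta r$.

All gaps are at most $\ell$, so (P1) holds. Equation (6) gives $\mathcal H(r,r+v)\ge\eta R/4$, so (P2) holds. Equation (5) and the inequality $z^2/2\le e^z$ for $z\ge0$ bound each divergence by $t^2e^{-(1-2\eta)\ell}$, so (P3) holds.

From now on, assume $\ell<(1-3\eta)\Psi$. Then $\eta\Psi^2\le4B\ln m\le4B^2/C$, that is,

$$\Psi\le2B/\sqrt{\eta C}.\tag{7}$$

**Step 3: Parameters.** Let $P=20n(n+1)+\lceil24/\eta^2\rceil+1$. In the deterministic class, let $M=2$. In the general class, let $M$ be the largest integer with $M\equiv2\pmod n$ and $P(M+1)+1\le S$. For large $C$, in both classes,

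$$P(M+1)+1\le S,\qquad 2\le M\le m,\qquad \ln M\ge(1-\eta)\ln m.$$

Define

$$\Delta=2n(n-3)\ln M,\qquad L_j=\ell+j\Delta,\qquad W_j=(n+1)L_j,\qquad \Lambda_j=(n+1)W_j .$$

Let $J$ be the largest integer with $L_J\le\sqrt{\ell^2+4(1-\eta)B\ln M}$. This square root lies in $[(1-\eta)\Psi,\Psi]$. By Equation (3), $\Delta\le\eta\Psi$ for large $C$. Therefore

$$(1-2\eta)\Psi\le L_J\le\Psi,\qquad L_J-\ell\ge\eta\Psi,\tag{8}$$

and in particular $J\ge1$. For $j\ge1$ we also have $L_j\ge2$ and $W_j\ge R$.

**Step 4: The return values.** Let $o_1=PR+9\Lambda_J$ and $o_{j+1}=o_j+\Lambda_j$. For $j\in[\![J]\!]$, *module $j$* is the interval $[o_j,o_{j+1}]$. Divide it into $n+1$ closed segments of length $W_j$. The first segment is its *ruler*, and the other $n$ are its *blocks*.

A block contains $n+2$ points at spacing $L_j$, including its endpoints. Label them $-1,0,\dots,n$. The points labeled $-1,0,n-1,n$ are *anchors*, and the others are *active*. Anchors and points of rulers are called *ground points*. The point $o_1-\ell$ is the *seed*.

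Order the active labels $1,\dots,n-2$ so that each label $i$, except the last, is followed by a label

$$i'\equiv2i+\kappa\pmod n,\qquad \kappa\in\{0,1\}.$$

Such an order exists. A de Bruijn cycle visits every residue modulo $n$ exactly once by steps of this form (de Bruijn, 1946). Start it at $0$, delete $0$, and delete $n-1$. The neighbors $n/2-1$ and $n-2$ of the latter are joined by an admissible step.

We use three kinds of identities.

*Multiplications.* Let $i,i'$ be consecutive active labels. Since $M\equiv2\pmod n$, we have $Mi-i'=bn-\kappa$ for an integer $b$. The bounds $1\le i,i'\le n-2$ give $0\le b\le M-1$.

Thus $Mi-i'$ is a sum of $M-1$ anchor labels: take $b$ copies of $n$ and $M-1-b$ copies of $0$, and decrease one of them by $\kappa$. In every block, include the identity with $M$ copies of point $i$ on the left, and point $i'$ together with these anchors on the right. Each block has $n-3$ multiplications.

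*Ties.* For points $x<y$ with $y-x\le3W_j$, their *tie in module $j$* is the identity $(x,z;\,y,z')$, where

$$z=o_j+\lceil(y-x)/W_j\rceil W_j,\qquad z'=z-(y-x).$$

The point $z$ is an endpoint of a segment of module $j$, and $z'$ lies in its ruler. If $y-x\le W_j$, both lie in the ruler.

For each block of module $j$, include four ties in that module. Three tie the left endpoint of the block to its other anchors. The fourth ties the last active point of the preceding block to the first active point of this block, where "first" and "last" refer to the order above. The preceding block may belong to module $j-1$. For the very first block, use the seed instead. All these distances are at most $3W_j$.

*Ruler marks.* On each ruler, take an evenly spaced grid that contains both endpoints and has spacing in $[\eta/2,\eta]$. Include the identity $(x;x)$ for each grid point $x$.

Let $X$ be the set of all entries of these identities. It consists of the seed, the active points, and finitely many ground points.

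**Step 5: The windows fit.** An identity $e$ of module $j$ has its entries in $[o_j-W_j,o_{j+1}]$, so $w_e+R\le\Lambda_j+2W_j$. Its window therefore lies within distance $6\Lambda_j+13W_j\le9\Lambda_j$ of the module. In particular, all windows lie to the right of $PR$.

For the other end, comparison of a sum with an integral gives

$$\sum_{j=1}^JL_j\le L_J+\frac{L_J^2-\ell^2}{2\Delta}\le\Psi+\frac{(1-\eta)B}{n(n-3)}.$$

By Equation (4), every window ends at or before

$$PR+18\Lambda_J+\sum_{j=1}^J\Lambda_j\ \le\ P/\eta+19(n+1)^2\Psi+(1-\eta/2)B .$$

By Equation (7) and $B\ge C\ln2$, this is at most $B$ for large $C$.

Now suppose that windows of modules $i<j$ meet. The modules strictly between them have total length at most $9(\Lambda_i+\Lambda_j)$. Since the lengths form an arithmetic progression, their average length is $(\Lambda_i+\Lambda_j)/2$. So there are at most $18$ of them, and any point lies in windows from at most $20$ modules.

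Each module has $n(n+1)$ multiplications and ties. The windows of ruler marks have length $12R\le12/\eta$, and their centers are at least $\eta/2$ apart. Hence no point lies in more than $P$ windows.

Lemma 4.2 now provides an environment in the required class and a reward $r$ with $u_r(\mathcal T)=X$.

**Step 6: The queries of gap at most $\ell$ are sufficient.** Let $\tilde v$ be a reward orthogonal to all such queries. Trajectories with equal $r$-return then have equal $\tilde v$-return, so $u_{\tilde v}=g\circ u_r$ for some $g:X\to\mathbb R$. By Lemma 4.2(b), $g$ respects all identities.

Since $\eta\le\ell$, the function $g$ is constant on each ruler. The ties between anchors have their auxiliary points in a ruler, so $g$ is constant on the four anchors of each block. Consecutive segments share an endpoint, so $g$ is constant on all ground points. Subtracting this constant preserves the identities, so we may assume it is $0$.

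The seed is at distance $\ell$ from $o_1$, so $g$ vanishes there too. Every tie now reads $g(x)=g(y)$, and every multiplication reads $g(i')=Mg(i)$. Proceeding through the active points block by block gives $g\equiv0$. Thus $\tilde v\in\mathcal N$.

**Step 7: The hidden direction.** Define $f=0$ on ground points and $f=1$ at the seed. Extend it through the active points, copying the value across each tie and multiplying it by $M$ at each multiplication. Then $f\ge0$ respects all identities. Its maximum in module $j$ is

$$M^{jn(n-3)}=e^{(L_j-\ell)/2}.$$

An active point of module $j$ is at distance at least $L_j$ from every other point of $X$. The seed is at distance at least $\ell$ from every other point. Applying this to whichever of $x,y$ has the larger value of $f$, we get

$$(f(x)-f(y))^2\le e^{|x-y|-\ell}\qquad\text{for all }x,y\in X.\tag{9}$$

Let $\rho=\eta L_J$ and $\theta=\rho\,e^{-(L_J-\ell)/2}$, so that $\max\theta f=\rho$. We check the hypothesis of Lemma 4.2(c) for $\theta f$. It is trivial for identities that contain only ground points. Any other identity $e$ of module $j$ contains an active point of that module, so $w_e\ge L_j$. Moreover,

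$$\sum_i\theta f(x_i)\le\theta e^{(L_j-\ell)/2}=\eta L_Je^{-(L_J-L_j)/2}\le\eta L_j\le w_e ,$$

because $xe^{-x/2}$ decreases for $x\ge2$. We obtain a reward $v$ with $u_v=\theta f\circ u_r$ and $r+v\in[0,R]^d$.

*Proof of (P1).* The range condition follows by convexity. A query of $r$-gap at most $\ell$ compares equal returns, two ground points, or the seed and $o_1$. Under $r+tv$, only the last kind changes, and its return difference becomes $\ell-t\theta$. By Equations (3) and (8), for large $C$,

$$\theta\le\eta\Psi e^{-\eta\Psi/2}\le\eta\le\ell.$$

So the sufficient set of Step 6 still has all gaps at most $\ell$.

*Proof of (P2).* The last multiplication has $w_e\le W_J$. It contains a point where $\theta f=\rho$ and an anchor, where $f=0$. By Lemma 4.2(d), these are the returns of two trajectories that differ in at most $20W_J/R$ stages. Equation (6) gives

$$\mathcal H(r,r+v)\ge\frac{\rho R}{40W_J}=c_0R.$$

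*Proof of (P3).* A query between returns $x$ and $y$ is shifted by $\xi=t\theta(f(x)-f(y))$, and $|\xi|\le\rho$. By Equations (5), (9), and (8),

$$\mathrm{KL}\le\tfrac12t^2\theta^2e^{\rho-\ell}=\tfrac12t^2\rho^2e^{\rho-L_J}\le t^2e^{-(1-2\eta)L_J}\le t^2e^{-(1-4\eta)\Psi}.\qquad\square$$

### A.3. Proof of Lemma 5.1

We have $\phi'(x)=1/(2\cosh(x/2))$. Therefore

$$\tfrac12e^{-|x|/2}\le\phi'(x)\le\tfrac12,\qquad \phi'(x+s)\le e^{|s|/2}\phi'(x).\tag{10}$$

If $g\ge0$ and $|x|\le g+1$, then $\phi'>e^{-g/2}/6$ on $[x-1,x+1]$. Since $\phi$ is increasing, for such $x$,

$$|\phi(x')-\phi(x)|\le\xi\le e^{-g/2}/6\quad\Longrightarrow\quad|x'-x|\le6e^{g/2}\xi.\tag{11}$$

**Concentration.** For probabilities $p,\widehat p$, let $\varphi=2\arcsin\sqrt p$ and $\widehat\varphi=2\arcsin\sqrt{\widehat p}$. Jensen's inequality gives

$$\mathrm{kl}(\widehat p,p)\ge-2\ln\Big(\sqrt{p\widehat p}+\sqrt{(1-p)(1-\widehat p)}\Big)=-2\ln\cos\frac{\widehat\varphi-\varphi}2\ge\frac{(\widehat\varphi-\varphi)^2}4 .$$

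By the Chernoff bound, an estimate from $k$ fresh answers has $|\widehat\varphi-\varphi|>\gamma$ with probability at most $2e^{-k\gamma^2/4}$. The algorithm computes at most $IQ$ estimates. So, with probability at least $1-\delta$, all of them are $\gamma$-accurate. We assume this from now on.

**A candidate that passes is accurate.** Suppose that $c$ passes the test. Then $|\phi(\mathbf q^\top c)-\phi(\mathbf q^\top r)|\le\xi:=4\gamma$ on $\mathcal Q(c)$.

Same-bin queries have gap less than $1$ under $c$. Equation (11) with $g=0$ gives $|\mathbf q^\top(r-c)|\le6\xi$ on the maximum-volume basis. By Cramer's rule, every same-bin vector is a combination of this basis with coefficients in $[-1,1]$. Hence $|\mathbf q^\top(r-c)|\le6d\xi$ for all same-bin queries.

Any query vector is the sum of a query vector between representatives and two same-bin vectors. Its values under $c$ and $r$ can thus be written as $x+s$ and $x'+s'$, where

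$$|\phi(x)-\phi(x')|\le\xi,\qquad |s|\le2,\qquad |s-s'|\le12d\xi.$$

By Equation (10),

$$|\phi(x+s)-\phi(x'+s')|\le e\,\xi+6d\xi\le9d\xi=\zeta .$$

**Some candidate passes.** Suppose that a query fails with $\widehat\phi_{\mathbf q}-\phi(\mathbf q^\top c)>3\gamma$. The other sign is symmetric. Then $\phi(\mathbf q^\top r)-\phi(\mathbf q^\top c)>2\gamma$, and so $\mathbf q^\top(r-c)>4\gamma$.

Since $\|\mathbf q\|_1\le2H$, the cut keeps every point of $\mathcal P$ within $\ell_\infty$ distance $2\gamma/H$ of $r$. The volume of $\mathcal P$ therefore never falls below $\min\{R,2\gamma/H\}^d$.

A half-space whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Hence at most $3d\ln(1+B/\gamma)<I$ candidates can fail the test, and the returned candidate passes it.

The number of queries is at most $IQ\lceil4\gamma^{-2}\ln(2IQ/\delta)\rceil$, as claimed. $\square$

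### A.4. Proof of Lemma 5.2

For each state $s$ reachable at stage $h$, fix a feasible beginning $\alpha_h(s)$ on stages $1,\dots,h-1$ after which $s$ can occur. Also fix a feasible ending $\omega_h(s)$ on stages $h,\dots,H$ that starts at $s$. At stage $H+1$ we use a single dummy state with an empty ending.

**Part (i).** For each possible transition $(s,a,s')$ from a state reachable at stage $h$, let

$$G_h(s,a,s')=F\big(\alpha_h(s),(s,a),\omega_{h+1}(s')\big),\qquad E_h(s)=F\big(\alpha_h(s),\omega_h(s)\big).$$

Given $\tau\in\mathcal T$, let $F_h=F(\tau_{<h},\omega_h(s_h))$, where $\tau_{<h}$ consists of its first $h-1$ stages. Exchanging two endings at $s_h$ is an exchange of order $2$. It gives

$$F_{h+1}+E_h(s_h)=F_h+G_h(s_h,a_h,s_{h+1}).$$

Since $F_1=E_1(s_1)$ and $F_{H+1}=F(\tau)$, summing over $h$ yields

$$F(\tau)=\sum_{h=1}^HG_h(s_h,a_h,s_{h+1})-\sum_{h=2}^HE_h(s_h).\tag{12}$$

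In the deterministic class, $s_{h+1}$ is a function of $(s_h,a_h,h)$, so Equation (12) is the return of a reward.

In the general class, view $G_h$ as a function on the edges of the bipartite graph that joins reachable pairs $(s,a)$ at stage $h$ to their possible successors. A simple cycle has $2k$ edges with $k\le S$. The trajectories defining $G_h$ on its odd edges and on its even edges use the same beginnings, pairs, and endings. They thus form an exchange of order $k$.

It follows that the alternating sum of $G_h$ vanishes on every cycle. Solving along a spanning forest, we can write $G_h(s,a,s')=G'_h(s,a)+G''_h(s')$ on all edges. Substituting into Equation (12) again gives the return of a reward. The term for the dummy state is a constant, which we absorb at stage $H$.

**Part (ii).** Let $v=r-r'$ and $\Delta=\operatorname{sp}(v)$. Let $\Phi_h(s)$ be the $v$-return of $\omega_h(s)$, with $\Phi_{H+1}=0$. Comparing two trajectories that begin with $\alpha_h(s)$ gives, for every possible transition,

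$$|v_h(s,a)+\Phi_{h+1}(s')-\Phi_h(s)|\le\Delta.$$

Join two states at stage $h$ if they are possible successors of the same reachable pair, or if $h=1$ and both are in the support of $\mu$. Their values of $\Phi_h$ differ by at most $\Delta$, since their endings can follow the same beginning. On each connected component, replace $\Phi_h$ by its value at one vertex. The resulting function $\bar\Phi_h$ satisfies $|\bar\Phi_h-\Phi_h|\le(S-1)\Delta$.

On reachable triples, set $(v_0)_h(s,a)=\bar\Phi_h(s)-\bar\Phi_{h+1}(s')$, which does not depend on the choice of the successor $s'$. Elsewhere, set $v_0=v$. The return of $v_0$ telescopes to $\bar\Phi_1(s_1)$, which is constant. Thus $v_0\in\mathcal N$, and $\|v-v_0\|_\infty\le(2S-1)\Delta$. $\square$

### A.5. Proof of Lemma 5.3

Write $\ell=\ell_*(r)$, $\lambda=2\ln m$, and $v=r'-r$. Then $\Psi^2=\ell^2+2\lambda B$. List the differences between consecutive distinct values of $u_r$ in decreasing order as $g_1\ge g_2\ge\cdots$, padded with zeros. They sum to at most $B$. Let $K_0$ be the number of them that exceed $\ell$.

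**Choosing the cuts.** We claim that some $K\in\{0,\dots,K_0\}$ satisfies

$$g_{K+1}+\lambda K\le\Psi.\tag{13}$$

Suppose not. Taking $K=K_0$ gives $\ell\ge g_{K_0+1}>\Psi-\lambda K_0$. So $x_0:=(\Psi-\ell)/\lambda$ lies in $(0,K_0)$. For $x\in[0,x_0]$, the failure of Equation (13) gives $g_{\lfloor x\rfloor+1}>\Psi-\lambda x$. Hence

$$B\ge\int_0^{x_0}g_{\lfloor x\rfloor+1}\,dx>\int_0^{x_0}(\Psi-\lambda x)\,dx=\frac{\Psi^2-\ell^2}{2\lambda}=B,$$

a contradiction.

Fix such a $K$, and note that $K\le\Psi$. Cut the returns at the $K$ largest differences. This divides $\mathcal T$ into nonempty clusters $0,\dots,K$, and we write $c(\tau)$ for the cluster of $\tau$. Since $K\le K_0$, no query of gap at most $\ell$ joins different clusters.

**Within a cluster.** Let $g=g_{K+1}$. Any two trajectories in a cluster are connected by at most $2B+1$ queries of gap at most $g+1$. To see this, start from the lower return and always move to the largest return within distance $g+1$ that does not exceed the target. Any two consecutive moves advance by more than $1$.

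We have $6\zeta e^{g/2}\le\Gamma\zeta\le1$, so Equation (11) applies to each of these queries. Thus $u_v$ varies on each cluster by at most

$$\rho:=6(2B+1)e^{g/2}\zeta .$$

**Between clusters.** Let $f_j$ be the minimum of $u_v$ on cluster $j$. Each exchange of order at most $m$ defines a linear form on $\mathbb R^{K+1}$,

$$z\mapsto\sum_i\big(z_{c(\tau_i)}-z_{c(\tau_i')}\big).$$

The return $u_v$ has equal sums on the two sides of the exchange, and $0\le u_v(\tau)-f_{c(\tau)}\le\rho$. So each form has absolute value at most $m\rho$ at $f$.

The common kernel of these forms consists of the constant vectors. Indeed, if $z$ is in the kernel, then $\tau\mapsto z_{c(\tau)}$ is the return of a reward by Lemma 5.2(i). That reward is orthogonal to every query of gap at most $\ell$. These queries are sufficient, so $z$ is constant.

If $K\ge1$, we can therefore delete coordinate $0$ and select $K$ forms that give a nonsingular integer matrix $\mathbf A$. It satisfies

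$$\big\|\mathbf A\,(f_j-f_0)_{j\in[\![K]\!]}\big\|_\infty\le m\rho,\qquad|\det\mathbf A|\ge1 .$$

Each row of $\mathbf A$ is a sum of at most $m$ rows of a directed incidence matrix with one column deleted. All minors of such an incidence matrix lie in $\{0,\pm1\}$. By multilinearity, every cofactor of $\mathbf A$ has absolute value at most $m^{K-1}$. Cramer's rule gives $|f_j-f_0|\le Km^K\rho$ for all $j$.

In all cases, including $K=0$, Equation (13) now yields

$$\operatorname{sp}(v)\le(2K+1)m^K\rho=6(2K+1)(2B+1)\,e^{(\lambda K+g)/2}\zeta\le\Gamma\zeta.\qquad\square$$

### A.6. Proof of Theorem 5.4

Since $\sum_k1/(2k^2)<1$, Lemma 5.1 shows that, with probability at least $1-\delta$, every call to `Fit` satisfies $D(c_k,r)\le2^{-k}$. On this event, $r$ is among the rewards $w$ examined by the stopping rule. Any output therefore satisfies $\mathcal H(r,c_k)\le\varepsilon$.

Let $k$ be the first index with $2^{-k}\le\varepsilon/(6S\Gamma)$. Every examined $w$ has $D(w,r)\le2\cdot2^{-k}\le1/\Gamma$. Applying Lemma 5.3 to $w$ and to $c_k$, and then Lemma 5.2(ii), gives

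$$\mathcal H(w,c_k)\le2S\big(\operatorname{sp}(w-r)+\operatorname{sp}(c_k-r)\big)\le6S\Gamma\,2^{-k}\le\varepsilon .$$

So the algorithm stops by round $k$, and $2^k\le12S\Gamma/\varepsilon$. Summing the bounds of Lemma 5.1 gives

$$\widetilde O\big(d^3QS^2\,\Gamma^2\,\varepsilon^{-2}\ln(2/\delta)\big)$$

queries, where the hidden factors are logarithmic in $d$, $Q$, $\Gamma$, and $1/\varepsilon$. Finally, $\Gamma^2=36(2\Psi+1)^2(2B+1)^2e^{\Psi}$ and $\Psi\le B+2\sqrt{B\ln m}$. All factors other than $e^\Psi\varepsilon^{-2}\ln(2/\delta)$ are thus polynomial in the stated parameters. $\square$

## B. Related Works

**Reward Identification.** The closest work is Drago et al. (2026), from which we take the problem, the Hausdorff criterion, query bases, and the index. Our lower bound does not contradict their upper bound, which uses queries that our environments cannot produce. Ng et al. (1999) and Skalse et al. (2023) describe transformations of a reward that leave behavior or preferences unchanged, and our metric disregards the latter.

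Shah et al. (2016) relate BT estimation error to the topology of the comparison graph. For unstructured items, a basis is a spanning tree, and errors only add along its paths. The multiplication of errors in Section 4 requires items that share parameters.

**Dependence on the Range of Returns.** Guarantees for trajectory preferences usually involve the smallest derivative of the link function over the whole range of returns (Saha et al., 2023; Wang et al., 2023). For the BT model, this costs a factor exponential in $B$. Wang et al. (2023) also require queries to be feasible.

Faury et al. (2020) and Ben Yahmed et al. (2026) confine this factor to lower-order terms of the regret. Chen et al. (2025) remove it for the task of finding a good response. These objectives do not require the entire reward.

Jun et al. (2021) and Zhao & Jun (2026) give instance-dependent bounds in terms of optimal designs for the Fisher information, with a warm-up that depends on the smallest derivative. To our knowledge, no earlier work determines how hard identification can be in an MDP with a prescribed index, either by a superpolynomial lower bound at constant index or by a subexponential upper bound.

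**Techniques.** A function that respects identities among sums is a partial Freiman homomorphism. Konyagin & Lev (2000) study such relations through linear algebra and determinant bounds. The cofactor bound in Appendix A.5 is an integer case of the inequality of Schinzel (1978). Alon & Vu (1997) show that matrices with small integer entries can be extremely ill-conditioned.

Exchanges are moves of the kind used in Markov bases (Diaconis & Sturmfels, 1998). Algorithm 1 combines the classical center-of-gravity method with the barycentric spanners of Awerbuch & Kleinberg (2008). What we add is the trade-off between amplification and return gaps in Equation (13), and environments that attain it with the same leading constant.
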